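# Lossless Streaming Algorithms for Generating Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming algorithms can turn the tosses of a coin of unknown bias $p$ into exactly fair bits at the entropy rate. The information lost per toss then tends to zero, but the total loss may be infinite. A fair output cannot reveal $p$. We prove that nothing else has to be lost.

We construct one deterministic streaming algorithm such that, for every $0<p<1$, the output is exactly fair, $k$ bits cost at most $k/H(p)+O(\log k)$ tosses on average, and the entire input is almost surely a function of the output stream and $p$. A decoder that knows $p$ recovers the first $n$ tosses from the first $k\ge n$ output bits with error probability $O(\sqrt{n/k})$. On average over any closed interval of biases in $(0,1)$, this order is optimal among algorithms whose expected cost is $k/H(p)+O(\sqrt k)$ uniformly on that interval. The results extend to loaded dice and irreducible finite Markov chains of positive entropy, with the starting state known.

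**Index Terms:** Random number generation, biased coins, Markov chains, streams, lossless coding.

## I. Introduction

Von Neumann [1] showed that a coin of unknown bias $p$ can produce exactly fair bits. Elias [2] and Peres [3] raised the asymptotic yield to the entropy $H(p)$ per toss. Zhou and Bruck [4] obtained the same efficiency with a streaming algorithm, which stores in a status tree what von Neumann's rule would discard. Their Lemma 1 shows that nothing is destroyed: the tree and the bits emitted at each node determine the input. The earlier streaming version of Elias's algorithm, by Blume-Kohout, Croke and Gottesman [5], is also reversible given its memory. Garivier's transform [6] keeps a residual string beside the fair bits.

In each case, reconstruction uses something besides the output, and this extra part grows with the input. Optimal efficiency allows such a remainder, and does not guarantee that the information in any particular toss ever reaches the output. We ask whether all of it can.

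Let $X=X_1X_2\dots$ be the tosses and let $X^n$ denote the first $n$ of them. We seek one map $f:\{\mathrm H,\mathrm T\}^*\to\{0,1\}^*$ that satisfies four conditions for every $0<p<1$.

- *Stream.* The string $f(xz)$ extends $f(x)$.
- *Fairness.* The limit $Y$ of $f(X^n)$ is an infinite sequence of independent fair bits.
- *Efficiency.* The number $N_k$ of tosses needed for $k$ bits satisfies $E[N_k]/k\to1/H(p)$.
- *Losslessness.* For every $n$, the quantity
$$\mathrm{err}_{n,k}(p)=\min_g P_p[g(Y^k)\ne X^n]$$
tends to zero as $k\to\infty$.

The first three conditions are those of [4]. In the fourth, the decoder $g$ may depend on $p$. It has to, since the law of $Y$ is the same for all $p$. It sees neither the memory of the algorithm nor the times at which bits were produced.

For known $p$, arithmetic coding satisfies all four conditions, but it is a different map for each $p$. For unknown $p$, the first three can be met with logarithmic overhead [5], [7]. To our knowledge, no algorithm was known to meet the fourth. Applying Elias's algorithm to successive blocks fails, however long the blocks are, because the output is independent of the number of heads in every block.

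Our main result is an algorithm that meets all four conditions. It is an isomorphism from the $p$-coin probability space onto the fair-coin space for all $p$ simultaneously. We also determine the best order of $\mathrm{err}_{n,k}$, averaged over $p$, for algorithms with overhead $O(\sqrt k)$.

The difficulty is that the reversible algorithms above are decoded backward from their current state. This state contains the exact number of heads, which $p$ does not determine. One cannot simply append a code for old counts to the output, because the position of that code would depend on those counts. We instead reserve short *control blocks* at fixed output positions. Each block specifies a map from the possible states at time $2n$ to those at time $n$. We design these maps so that different backward trajectories coalesce. The decoder can then start from a wrong state, estimated from $p$, and still reach the true input.

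The merging of equally likely sets that we use comes from [2], [5]. The decoder is a form of coupling from the past [8], built on coalescing random walks [9]. Recovering a path in Pascal's triangle from independent variables attached to its levels is studied in Vershik's theory of standard filtrations; see [10]. Here those variables must be made from the input alone and placed in a single fair stream at full rate.

Section II gives the algorithm for coins. Section III proves the lower bound, and Section IV treats dice and Markov chains. Logarithms are binary. Implicit constants may depend on $p$; for coins they are uniform on compact subsets of $(0,1)$.

## II. The Lossless-Stream Algorithm

### A. Description

We write $m$ for the alphabet size, so that the description can be reused in Section IV. For now $m=2$. The *type* of a string is its vector of symbol counts, and $T(\tau)$ is the set of strings of type $\tau$. These strings are equally likely. There are at most $(n+1)^m$ types of length $n$.

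The algorithm appends bits to two tapes, a *data tape* and a *control tape*. At each time $n$, it partitions all possible inputs of length $n$ into bins.

**Definition 1.** A *bin* of *shape* $(d,c)$ is a set of strings of one type that is mapped bijectively onto $\{0,1\}^d\times\{0,1\}^c$ by the contents of the data and control tapes.

A bin has size $2^{d+c}$, so $d+c\le mn$. Appending a fixed symbol to all its members gives a bin of the same shape. Two bins of equal type and shape can be *merged*: on one tape, write $0$ for the members of the first and $1$ for the members of the second. Their union is then a bin.

**Example 1.** The sets $\{\mathrm{TH}\}$ and $\{\mathrm{HT}\}$ are bins of shape $(0,0)$, and merging them is von Neumann's rule. Merging whenever possible, on a single tape, is the principle of [5].

Set
$$n_j=2^j,\qquad b_j=(n_j+1)^m(mn_j+1)^2,\qquad w_j=\lceil\log(n_j^4b_j^5)\rceil,$$
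$$Q_j=4^{w_j},\qquad c_0=0,\qquad c_j=w_1+\dots+w_j.$$
Thus $w_j=O(j)$ and $c_j=O(j^2)$.

At time $1$, every bin is a singleton. Stage $j\ge1$ covers the times $n_{j-1}<n\le n_j$. The *parent* of a bin in this stage is the bin of time $n_{j-1}$ from which it descends. Every merge in stage $j$ writes on the control tape if $c<c_{j-1}$, and on the data tape otherwise.

The stage uses a table $G_j$, chosen in Subsection II-C. For each type $\tau$ of length $n_j$ and each $\omega\in\{0,1\}^{w_j}$, the entry $G_j(\tau,\omega)$ is a bin of time $n_{j-1}$.

Step 1 below is performed at every time in the stage. At time $n_j$ it is followed by Steps 2–4, for each type $\tau$. Ties are broken by a fixed rule.

1. Extend every bin by every possible next symbol. While some $Q_j$ bins have the same parent, type and shape, merge two of them.
2. Let $\ell=\lfloor\log(2|T(\tau)|/Q_j)\rfloor$. While two bins of type $\tau$ and size below $2^\ell$ have the same parent and shape, merge them. A bin of type $\tau$ with size $2^\ell$ and $c=c_{j-1}$ is called a *packet*.
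3. Let $R$ be the number of packets divided by $2^{w_j}$, rounded down. Arrange $R2^{w_j}$ packets in an array with $R$ rows and columns indexed by $\{0,1\}^{w_j}$. Call $\omega$ *faithful for $\tau$* if every packet in column $\omega$ has parent $G_j(\tau,\omega)$. Choose an arrangement with the most faithful columns. Unite each row into one bin, writing each packet's column index on the control tape.
4. Forget the parents. While two bins of type $\tau$ have the same shape, merge them.

Cells $c_{j-1}+1,\dots,c_j$ of the control tape form the *control block* $\omega_j$. The output stream is the data tape with $\omega_j$ inserted after cell $mn_j$, for every $j$. We define $f(x)$ as the longest prefix of this stream that has been written after reading $x$.

A bin of time $n_j$ is *regular* if $c=c_j$. Only Step 3 raises $c$ above $c_{j-1}$ during stage $j$, so every member of a regular bin went through the array. If such a member has type $\tau$ and its block $\omega_j$ is faithful for $\tau$, then its first half lies in $G_j(\tau,\omega_j)$.

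**Lemma 1.** *For any choice of tables, the following hold.*

1. *There are at most $b_j$ bins at time $n_j$, and at most $(n+1)^C$ at any time $n$, where $C$ depends only on $m$.*
2. *The bins entered and the bits written after time $n$ are functions of the bin of $X^n$ and the later tosses. Given this bin and the later tosses, $X^n$ is uniform on the bin.*
3. *If the data tape holds $d$ bits, the current output contains all of them, and every block $\omega_j$ with $mn_j<d$.*

*Proof.* Step 4 leaves at most one bin of each type and shape. At other times in stage $j$, Step 1 leaves at most $b_{j-1}b_jQ_j$ bins. This proves the first claim.

The second holds because every operation treats all members of a bin alike, and they are equally likely.

For the third, a data cell beyond $mn_j$ can only be written after time $n_j$. By the rule for choosing the tape, the first $c_j$ control cells are then already filled. ∎

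Given the tables, the algorithm needs only a list of the bins, without their members, and so runs in polynomial time. The exponent is large, and we do not claim that the algorithm is practical.

**Theorem 2.** *For any choice of tables and every $0<p<1$, the output is an infinite sequence of independent fair bits, and*
$$E[N_k]\le \frac{k}{H(p)}+O(\log k).$$

**Theorem 3.** *The tables can be chosen, independently of $p$, so that for every $0<p<1$ and all $n,k\ge1$,*
$$\mathrm{err}_{n,k}(p)=O\big(\sqrt{n/k}\,\big).$$

**Corollary 4.** *There is a Borel map $g$ such that $g(p,Y)=X$ almost surely, for every $0<p<1$. If $X$ is any exchangeable binary sequence whose limiting frequency $\Pi$ lies in $(0,1)$ almost surely, then $Y$ is fair and independent of $\Pi$, and $X=g(\Pi,Y)$ almost surely.*

*Proof.* By martingale convergence and Theorem 3, $P_p[X_i=\mathrm H\mid Y^k]$ converges almost surely to the indicator of $X_i=\mathrm H$. These conditional probabilities are Borel in $(p,Y)$, so their limits define $g$. The second assertion follows by conditioning on $\Pi$ and applying de Finetti's theorem. ∎

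### B. Proof of Theorem 2

Let $I_n=-\log P_p(X^n)$, and let $2^{L_n}$ be the size of the bin of $X^n$. This bin has probability $2^{L_n-I_n}$, so Lemma 1 gives
$$P[I_n-L_n\ge t]\le(n+1)^C2^{-t}.\tag{1}$$

For some $\alpha>0$, every input satisfies $I_n\ge\alpha n-O(1)$. For $t\ge1$, let $S_t$ be the first $n$ with $I_n\ge t$. Wald's identity yields
$$S_t=O(t)\ \text{ surely},\qquad E[S_t]=t/H(p)+O(1).\tag{2}$$

If $N_k>n$, the data tape holds fewer than $k$ bits at time $n$, and hence $L_n\le k+O(\log^2n)$. By (1), there is a constant $C_1$ such that
$$P[N_k>n]\le2^{-\alpha n/2}\qquad(n\ge C_1k).$$
In particular, the output is almost surely infinite.

The length of the current output depends only on the shape of the bin. Thus the event $N_k\le n$ is a union of bins of time $n$. On each of these bins, $Y^k$ consists of $k$ distinct written cells and is uniform. Therefore $P[Y^k=y,\ N_k\le n]=2^{-k}P[N_k\le n]$. Letting $n\to\infty$ proves fairness.

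Now take $t=k+C_2\log k$. For large $k$ we have $S_t\le S_{2k}\le C_3k$, with $C_3$ independent of $C_2$. By (1), with probability $1-O(1/k)$,
$$L_n\ge I_n-(C+2)\log k\qquad\text{for all }n\le C_3k.$$

On this event, the data tape holds at least $k/2$ bits at time $S_t$. A control bit that has been written but not released belongs to a block with $k/(2m)\le n_j\le C_3k$. There are $O(1)$ such blocks, with $O(\log k)$ bits in total. Hence $N_k\le S_t$ on this event, provided $C_2$ is large enough. It follows that
$$E[N_k]\le E[S_t]+C_1k\cdot O(1/k)+\sum_{n\ge C_1k}2^{-\alpha n/2}=\frac k{H(p)}+O(\log k).\qquad∎$$

### C. Choice of the Tables

An *arrow field* assigns an independent random arrow to each pair $(t,h)$ with $t\ge1$ and $0\le h\le t$. With probability $h/t$, the arrow leads to $(t-1,h-1)$ and is labeled H. Otherwise it leads to $(t-1,h)$ and is labeled T.

Follow the arrows from $(s,h)$ to $(0,0)$ and read the labels in reverse order. The result is a uniformly random string of length $s$ with $h$ heads. The path visits $(t,h(t))$, where $h(t)$ counts the heads among the first $t$ symbols.

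**Lemma 5.** *Consider the paths from $(s,h)$ and $(s,\tilde h)$ in one arrow field, and put $\Delta=|h-\tilde h|$.*

1. *For $1\le t\le s$, we have $E|h(t)-\tilde h(t)|/t=\Delta/s$.*
2. *If $h/s$ and $\tilde h/s$ lie in $[\alpha,1-\alpha]$, where $\alpha>0$, then the two strings differ within their first $3s/4$ symbols with probability $O_\alpha(\Delta/\sqrt s)$.*

*Proof.* The paths never cross, and they coincide after meeting. As $t$ decreases, $h(t)/t$ is a martingale. This proves the first claim. It also shows that the gap between the paths is a supermartingale, with steps in $\{-1,0,1\}$.

For the second claim, let $z=\lfloor\alpha s/2\rfloor\le s/4$ and $K=\lceil\sqrt z\,\rceil$. We may assume $z\ge1$ and $0<\Delta<K$, since otherwise the bound is trivial. During the first $z$ steps, both fractions of heads stay in $[\alpha/2,1-\alpha/2]$. While the gap is positive, the paths use independent arrows, so each step changes the gap with probability at least $\alpha/2$.

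Stop when the gap reaches $0$ or $K$, or after $z$ steps. It reaches $K$ with probability at most $\Delta/K$. When the gap $x$ changes by $\xi$, the nonnegative quantity $x(2K-x)$ changes by $2(K-x)\xi-\xi^2$. This change has conditional mean at most $-\alpha/2$. The expected number of steps before stopping is therefore at most $4K\Delta/\alpha$.

Hence the paths fail to meet within $z$ steps with probability at most $\Delta/K+4K\Delta/(\alpha z)$. ∎

Let $\theta(\tau)$ be the fraction of heads in $\tau$. Call a type of length $n$ *good* if $|\theta(\tau)-p|\le n^{-0.4}$. The encoder does not use this notion. The next lemma collects the properties of the source needed for Theorem 3. Its error terms are included for use in Section IV.

**Lemma 6.** *For each even $n$ there is a random map $\Gamma$ from types of length $n$ to types of length $n/2$, not depending on $p$, such that $\Gamma\tau$ is distributed as the type of the first half of a uniform member of $T(\tau)$. For large $n$, the following hold uniformly over good types $\tau,\tilde\tau$, with $\rho=|\theta(\tau)-\theta(\tilde\tau)|$.*

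- (a) $\log|T(\tau)|=nH(p)+o(n)$.
- (b) *$\Gamma\tau$ is good with probability at least $1-n^{-2}$.*
- (c) $E|\theta(\Gamma\tau)-\theta(\Gamma\tilde\tau)|\le\rho+O(n^{-0.6})$.
- (d) $P[\Gamma\tau\ne\Gamma\tilde\tau]=O(\sqrt n\,\rho+n^{-0.1})$.
- (e) *The type $\tau^*$ of $X^n$ is good with probability at least $1-n^{-2}$, and $E|\theta(\tau^*)-p|=O(n^{-1/2})$.*

*Proof.* Let $\Gamma$ follow one arrow field from level $n$ to level $n/2$. Stirling's formula gives (a), and Lemma 5 gives (c) and (d).

Hoeffding's inequality, which also holds for sampling without replacement [11], shows that $|\theta(\Gamma\tau)-\theta(\tau)|\le n^{-0.45}$ except with probability $2\exp(-n^{0.1})$. Since $n^{-0.4}+n^{-0.45}\le(n/2)^{-0.4}$ for large $n$, this gives (b). Finally, (e) follows from Hoeffding's inequality and the binomial variance. ∎

We choose the tables in order of $j$, by the sampling argument familiar from Newman [12]. Take $\Gamma$ for $n=n_j$. Independently, for each type $\tau'$ of length $n_{j-1}$, choose a bin $\beta(\tau')$ of that type with probability proportional to its size. All members of $T(\tau')$ have equally many continuations of type $\tau$. Hence $\beta(\Gamma\tau)$ is distributed as the bin containing the first half of a uniform member of $T(\tau)$.

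Let the maps $G_j(\cdot,\omega)$ be $2^{w_j}$ independent samples of $\beta\circ\Gamma$. For two types and two bins, consider the fraction of samples that send these types to these bins. There are at most $b_j^4$ such fractions. By Hoeffding's inequality, all are within $n_j^{-2}b_j^{-2}$ of their means, except with probability $2b_j^4\exp(-2b_j)<1$.

Fix a table for which this holds. Then, for uniform $\omega$ and all $\tau,\tilde\tau$,
$$\Big\|\operatorname{Law}\big(G_j(\tau,\omega),G_j(\tilde\tau,\omega)\big)-\operatorname{Law}\big(\beta(\Gamma\tau),\beta(\Gamma\tilde\tau)\big)\Big\|_1\le n_j^{-2}.\tag{3}$$
All probabilities involved are rational, so such a table can be found by a finite search.

### D. Proof of Theorem 3

We first show that Step 3 implements almost all of the table.

**Lemma 7.** *Let $j$ be large and let $\tau$ be a good type of length $n=n_j$. The fraction of $T(\tau)$ in irregular bins is $O(n^{-2})$. So is the fraction of strings $\omega$ that are not faithful for $\tau$.*

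*Proof.* For a parent $\sigma$, let $q(\sigma)$ be the fraction of $T(\tau)$ whose first half lies in $\sigma$. Call $\sigma$ *small* if $\log|\sigma|+c_{j-1}\le\ell$. By Lemma 6(a), $\ell=nH(p)+o(n)$, and every parent of good type is small. By Lemma 6(b), the remaining parents have total $q$-mass at most $n^{-2}$.

A merge in Step 1 takes place only when $Q_j$ bins of equal size lie in one type class. Appending a symbol does not decrease the size of the type class. Thus a bin of type $\tau$ that resulted from such merges has size at most $2|T(\tau)|/Q_j$, and hence at most $2^\ell$.

After Step 2, every bin of type $\tau$ with a small parent $\sigma$ therefore has size at most $2^\ell$. Those of size $2^\ell$ have undergone at least $c_{j-1}$ merges, so they are packets. The others have distinct sizes and contain fewer than $2^\ell$ strings in total. Consequently $\sigma$ is the parent of exactly $\lfloor q(\sigma)|T(\tau)|2^{-\ell}\rfloor$ packets.

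Fewer than $2^{w_j}$ packets are left out of the array. The fraction of $T(\tau)$ outside the array is thus at most
$$n^{-2}+(b_j+2^{w_j})\frac{2^\ell}{|T(\tau)|}\le n^{-2}+4\cdot2^{-w_j}=O(n^{-2}).$$
This proves the first claim and shows that $R\ge1$.

Since $R2^{w_j+\ell}\le|T(\tau)|$, a small parent $\sigma$ has enough packets to fill $\lfloor q(\sigma)2^{w_j}\rfloor$ columns. The table requests $\sigma$ in $\hat q(\sigma)2^{w_j}$ columns, where $\|\hat q-q\|_1\le n^{-2}$ by (3). Meet as many requests as possible, and fill the other columns with remaining packets. The unfaithful fraction is at most $2n^{-2}+b_j2^{-w_j}=O(n^{-2})$. ∎

Call a bin *sound* if it is regular and has good type. Choose $j_0$ so that Lemmas 6 and 7 apply for all $j\ge j_0$. Given $k$, let $J$ be the largest integer with $mn_J+c_J\le k$. Then $n_J=\Omega(k)$. We may assume that $J$ is large, since the theorem is trivial for bounded $k$.

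*The decoder.* Choose a type of length $n_J$ that minimizes $|\theta-p|$. By Lemma 6(e), it is within $O(n_J^{-1/2})$ of $p$ and is good. By Lemma 7, it contains a regular bin $\tilde\sigma_J$.

The string $Y^k$ contains the first $mn_J$ data bits and the first $c_J$ control bits. Exactly one member $\tilde X$ of $\tilde\sigma_J$ has tape contents that are prefixes of these two strings. The decoder returns the first $n$ symbols of $\tilde X$.

*The backward trajectories.* For $j\le J$, let $\sigma_j$ and $\tilde\sigma_j$ be the bins of $X^{n_j}$ and $\tilde X^{n_j}$, with types $\tau_j$ and $\tilde\tau_j$. The tape contents of both strings are prefixes of the actual tapes. Therefore
$$\sigma_j=\tilde\sigma_j\quad\Longrightarrow\quad X^{n_j}=\tilde X^{n_j}.\tag{4}$$

Say that a *fault* occurs at $j$ if $\omega_j$ is unfaithful for $\tau_j$ or $\tilde\tau_j$, or if one of $G_j(\tau_j,\omega_j)$ and $G_j(\tilde\tau_j,\omega_j)$ is not sound. Let $A_J$ be the event that $\sigma_J$ is sound. Its complement has probability $O(n_J^{-2})$. For $j_0<j\le J$, define
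$$A_{j-1}=A_j\cap\{\text{no fault at }j\}\cap\{\sigma_{j-1}\ne\tilde\sigma_{j-1}\}.$$
If $A_j$ holds and there is no fault at $j$, then
$$\sigma_{j-1}=G_j(\tau_j,\omega_j),\qquad\tilde\sigma_{j-1}=G_j(\tilde\tau_j,\omega_j).$$

By induction, $Z_j=(\sigma_J,\omega_J,\dots,\omega_{j+1})$ determines whether $A_j$ holds. On $A_j$ it also determines $\sigma_j$ and $\tilde\sigma_j$, both of which are sound.

By Lemma 1, $Z_j$ is a function of $\sigma_j$ and the tosses after time $n_j$. Given these, $X^{n_j}$ is uniform on $\sigma_j$. Since $\sigma_j$ is regular on $A_j$, the block $\omega_j$ is uniform conditionally on $Z_j$ on that event. By (3), Lemma 6(b) and Lemma 7, the conditional probability of a fault at $j$ is then $O(n_j^{-2})$.

*Coalescence.* Put $\epsilon_j=n_j^{-0.05}$ and
$$a_j=P[A_j],\qquad v_j=\sqrt{n_j}\;E\big[\,|\theta(\tau_j)-\theta(\tilde\tau_j)|\,\mathbf 1_{A_j}\big].$$
Parts (c) and (d) of Lemma 6, together with (3), give
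$$v_{j-1}\le2^{-1/2}v_j+O(\epsilon_j^2a_j),\qquad a_{j-1}=O(v_j+\epsilon_j^2a_j).$$
For $z_j=v_j+\epsilon_ja_j$, these inequalities imply
$$a_{j-1}=O(z_j),\qquad z_{j-1}\le2^{-1/2}\big(1+O(\epsilon_j)\big)z_j.$$
Lemma 6(e) gives $z_J=O(1)$, and $\sum_j\epsilon_j<\infty$. Hence $a_j=O(\sqrt{n_j/n_J})$ for $j_0\le j\le J$.

Finally, let $j\ge j_0$ be the least index with $n_j\ge n$, so that $n_j=O(n)$. If $j>J$, then $k=O(n)$ and the theorem is trivial. Otherwise, by (4), an error requires that $A_J$ fails, that $A_j$ holds, or that a fault occurs at some $i>j$ while $A_i$ holds. Thus
$$\mathrm{err}_{n,k}(p)\le O(n_J^{-2})+a_j+\sum_{i=j+1}^JO(n_i^{-2}a_i)=O\big(\sqrt{n/k}\,\big).\qquad∎$$

## III. Limits on Reconstruction

### A. The Lower Bound

The following theorem applies to every streaming algorithm with fair output, whether or not it is based on types.

**Theorem 8.** *For $0<p_0<p_1<1$ there is $\kappa>0$ with the following property. If a streaming algorithm has fair output for every $p\in[p_0,p_1]$, then for all $k\ge1$ and $M\ge n\ge1$,*
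$$\int_{p_0}^{p_1}\Big(\mathrm{err}_{n,k}(p)+P_p[N_k>M]\Big)\,dp\ \ge\ \kappa\sqrt{n/M}.$$

**Corollary 9.** *If such an algorithm has $E_p[N_k]\le k/H(p)+O(\sqrt k)$ uniformly on $[p_0,p_1]$, then*
$$\int_{p_0}^{p_1}\mathrm{err}_{n,k}(p)\,dp=\Omega\big(\sqrt{n/k}\,\big)\qquad(1\le n\le k).$$
*Under the weaker assumption that $E_p[N_k]=O(k)$ uniformly, the integral is $\Omega(n/k)$.*

*Proof.* An input that produces $k$ fair bits has probability at most $2^{-k}$, so $N_k\ge S_k$. Under the first assumption, (2) shows that $N_k-S_k$ has mean $O(\sqrt k)$. Since $S_k=O(k)$ surely, Markov's inequality gives $P[N_k>Bk]=O(1/(B\sqrt k))$ for large $B$. Apply Theorem 8 with $M=Bk$ and $B$ a sufficiently large constant.

For the second claim, take $M=Bk^2/n$ and use $P[N_k>M]=O(n/(Bk))$. ∎

### B. Proof of Theorem 8

For a fixed output, the decoded string must typically change when $p$ moves by about $n^{-1/2}$. We show that each change costs a constant error over an interval of length about $M^{-1/2}$, unless the algorithm reads more than $M$ tosses.

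Use the parameter $\lambda=\ln(p/(1-p))$, which ranges over an interval $\Lambda$. A string $x$ with $h$ heads has probability $P_\lambda(x)=\exp(\lambda h-|x|\psi(\lambda))$, where $\psi(\lambda)=\ln(1+e^\lambda)$ and $\psi''=p(1-p)$. Whenever $\lambda\pm\delta\in\Lambda$, it follows that
$$\sqrt{P_{\lambda-\delta}(x)P_{\lambda+\delta}(x)}=P_\lambda(x)\,e^{-|x|D},\qquad \kappa_1\delta^2\le D\le\delta^2/8.\tag{5}$$
Here $D$ does not depend on $x$, and $\kappa_1>0$ depends only on $\Lambda$.

Stop the input at time $\max(N_k,n)$. By fairness, its law given $Y^k=y$ is $\mu_{\lambda,y}(x)=2^kP_\lambda(x)$, on a set of strings that does not depend on $\lambda$. Let $g_\lambda(y)$ be a most likely value of $X^n$ under this law, and put
$$\varphi(\lambda,y)=\mu_{\lambda,y}[X^n\ne g_\lambda(y)]+\mu_{\lambda,y}[N_k>M].$$
Its average $\varphi(\lambda)$ over uniform $y$ is the integrand in the theorem.

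Suppose that $\delta\le M^{-1/2}$ and $g_{\lambda-\delta}(y)\ne g_{\lambda+\delta}(y)$. Then
$$e^{-1/8}\big(1-\varphi(\lambda,y)\big)\le\sum_x\sqrt{\mu_{\lambda-\delta,y}(x)\,\mu_{\lambda+\delta,y}(x)}\le\sqrt{\varphi(\lambda-\delta,y)}+\sqrt{\varphi(\lambda+\delta,y)}.$$
The first inequality follows from (5). For the second, split the sum according to whether $x$ begins with $g_{\lambda-\delta}(y)$, and apply Cauchy–Schwarz to each part.

Since $\frac45e^{-1/8}>\sqrt{2/5}$, the three values of $\varphi$ sum to at least $1/5$. Averaging over $y$ gives
$$P\big[g_{\lambda-\delta}(Y^k)\ne g_{\lambda+\delta}(Y^k)\big]\le5\big(\varphi(\lambda-\delta)+\varphi(\lambda)+\varphi(\lambda+\delta)\big).\tag{6}$$

Let $\kappa_2=\min(1,|\Lambda|/4)$, $r=\lceil\sqrt{M/n}\,\rceil$ and $\delta=\kappa_2/(r\sqrt n)$. Take $\lambda$ in the left half of $\Lambda$. Let $V$ be the total variation distance between the laws of $X^n$ at $\lambda$ and $\lambda+2r\delta$. The distance between two laws $P,P'$ is at least $1-\sum_x\sqrt{P(x)P'(x)}$, so (5) gives $V\ge1-\exp(-\kappa_1\kappa_2^2)$.

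On the other hand, $Y^k$ has the same law at every parameter. Comparing $X^n$ with its decoded value at both endpoints, and applying (6) $r$ times, we obtain
$$V\le\varphi(\lambda)+\varphi(\lambda+2r\delta)+P\big[g_\lambda(Y^k)\ne g_{\lambda+2r\delta}(Y^k)\big]\le10\sum_{i=0}^{2r}\varphi(\lambda+i\delta).$$
Integration over the left half of $\Lambda$ yields $\int_\Lambda\varphi=\Omega(1/r)=\Omega(\sqrt{n/M})$. The derivative $dp/d\lambda$ is bounded below on $\Lambda$, and the theorem follows. ∎

## IV. Extension for Dice and Markov Chains

### A. Preliminary

Fix a finite directed multigraph with $m$ edges and a starting vertex. The source is a random walk with unknown edge probabilities $p(e)$, and the input is its sequence of edges. One vertex with $m$ loops gives a die. A complete graph with loops gives a Markov chain. Call $p$ *admissible* if the edges that the walk can use form a strongly connected graph and the entropy rate $H(p)$ is positive.

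The type of a walk counts its edges. It determines both the probability and the final vertex. Thus Subsection II-A applies unchanged, with walks as the possible inputs.

Following the binarization method of [13], we split the exits from a vertex into binary sequences. If $e_1,\dots,e_r$ are the edges leaving $v$, create a *node* $u=(v,i)$ for each $1\le i<r$. Its sequence has one symbol for each exit along $e_i,\dots,e_r$, namely H for $e_i$ and T otherwise. The node sequences determine the walk step by step.

Let $t_u$ and $h_u$ be the length and the number of heads of the sequence at $u$. Both depend only on the type. Set
$$\theta_u=\frac{h_u}{t_u},\qquad p_u=\frac{p(e_i)}{p(e_i)+\dots+p(e_r)},$$
with $0/0=0$. We now regard $\theta$ and $p$ as vectors indexed by nodes, and $|\cdot|$ as the $\ell_1$ norm. Only types of positive probability are called good or used by the decoder.

**Theorem 10.** *For every finite directed multigraph and starting vertex, there is one streaming algorithm for which the conclusions of Theorems 2 and 3 hold at every admissible $p$.*

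*Theorem 8 and Corollary 9 also hold when one node bias $p_u$ ranges over $[p_0,p_1]$ and the others are fixed, provided these sources are admissible, $u$ is used with positive probability, and $n$ is at least the number of vertices. The constants may depend on the graph and the fixed biases.*

We use the following lemma of Zhou and Bruck [14], also stated in [4]. Its multigraph form follows by placing a new vertex on every edge.

**Lemma 11** ([14])**.** *Given a finite walk, permute the sequence of exits from each vertex, keeping its last element fixed. The resulting sequences are the exit sequences of a walk with the same starting vertex.*

### B. Proof of Theorem 10

*The random map.* Give each node an independent arrow field, shared by all types. For a type $\tau$ of length $n$, first sample the last exits of a uniform member of $T(\tau)$, independently of the arrows. Remove these exits from the counts, and generate the rest of each node sequence from its arrow field.

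By Lemma 11, every arrangement of the remaining exits gives a walk. The resulting walk $x(\tau)$ is therefore uniform on $T(\tau)$. Let $\Gamma\tau$ be the type of its first half. This construction does not involve $p$, and we build the tables from it as before.

For the analysis, delete the edges and vertices that the source cannot use. The nodes that disappear have constant or empty sequences on every walk of positive probability. On the types of such walks, $\Gamma$ is exactly the map constructed for the smaller graph. We may therefore assume that all edge probabilities are positive.

Let $\mathbf P$ be the transition matrix and $\pi$ its stationary distribution. For $u=(v,i)$, put $\nu_u=\pi(v)(p(e_i)+\dots+p(e_r))>0$. The chain rule gives $H(p)=\sum_u\nu_uH(p_u)$.

We need one estimate. For any type of length $n'\le n$,
$$h_u=p_ut_u+O(n^{0.6})\ \text{ for all }u\quad\Longrightarrow\quad t_u=n'\nu_u+O(n^{0.6})\ \text{ for all }u.\tag{7}$$
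Indeed, let $z_v$ count the exits from $v$. The hypothesis shows that an edge $e$ leaving $v$ is used $p(e)z_v+O(n^{0.6})$ times. The numbers of entries and exits at a vertex differ by at most one, so $z-z\mathbf P=O(n^{0.6})$. Irreducibility and $\sum_vz_v=n'$ give $z=n'\pi+O(n^{0.6})$, which proves (7).

We now verify the five parts of Lemma 6.

*Parts (a) and (e).* Every good type satisfies the hypothesis of (7). Also, $|T(\tau)|\le\prod_u\binom{t_u}{h_u}$. By Lemma 11, $|T(\tau)|$ is at least the corresponding product after the last exits are removed, which changes each argument by at most one. Stirling's formula gives (a).

Under the source, $h_u-p_ut_u$ is a martingale with bounded increments. Its second moment is at most $n$. By Azuma's inequality, its absolute value exceeds $n^{0.55}$ with probability smaller than any power of $1/n$. Together with (7), this gives (e).

*Part (b).* Let $\tau$ be good. Call $x(\tau)$ *balanced* if, at every node $u$, every interval of length $t$ contains $\theta_ut\pm n^{0.05}\sqrt t$ heads. Hoeffding's inequality and a union bound show that this fails with probability smaller than any power of $1/n$. The last exits affect these counts and their means by only $O(1)$.

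If $x(\tau)$ is balanced, its first half satisfies the hypothesis of (7). It therefore uses
$$t_u'=n\nu_u/2+O(n^{0.6})$$
symbols at node $u$. Balance now gives $|\theta(\Gamma\tau)-\theta(\tau)|=O(n^{-0.45})$, which proves (b).

*Part (c).* Let $h_u(t)$ count the heads among the first $t$ symbols at $u$ in $x(\tau)$. On a balanced walk, $h_u(t)-\theta_ut$ is $O(n^{0.55})$, and it changes by $O(n^{0.35})$ over an interval of length $O(n^{0.6})$. Hence
$$\left|\frac{h_u(t)}t-\frac{h_u(t')}{t'}\right|=O(n^{-0.65})\qquad\text{if }t,t'=\Omega(n)\text{ and }|t-t'|=O(n^{0.6}).\tag{8}$$

Use tildes for a second good type $\tilde\tau$. Define the deterministic levels
$$s_u=\min(t_u,\tilde t_u)-1,\qquad s_u'=\lfloor n\nu_u/2\rfloor.$$
By (7), $s_u$ is within $O(n^{0.6})$ of both $t_u$ and $\tilde t_u$. From level $s_u$ downward, both paths follow the same arrow field, whose arrows there are independent of the positions at level $s_u$. Lemma 5 and (8) give
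$$E\frac{|h_u(s_u')-\tilde h_u(s_u')|}{s_u'}=E\frac{|h_u(s_u)-\tilde h_u(s_u)|}{s_u}\le|\theta_u-\tilde\theta_u|+O(n^{-0.65}).\tag{9}$$
Apply (8) again to pass from $s_u'$ to $t_u'$ and $\tilde t_u'$, and sum over $u$. Unbalanced walks contribute a negligible amount, so (c) follows.

*Part (d).* Except with negligible probability, both fractions at level $s_u$ are close to $p_u$. By Lemma 5 and (9), the two sequences at $u$ agree in their first $3s_u/4$ symbols, except with probability $O(\sqrt n\,|\theta_u-\tilde\theta_u|+n^{-0.15})$.

If $x(\tau)$ is balanced, its first half uses fewer than $3s_u/4$ symbols at each node. Agreement at all nodes then forces the two first halves to coincide. A union bound proves (d).

Subsections II-C and II-D now apply as written, and give the conclusion of Theorem 3.

*Fairness and efficiency.* The graph is strongly connected and is not a single cycle. Every cycle therefore contains an edge of probability less than one, so $I_n\ge\alpha n-O(1)$ for some $\alpha>0$.

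The Poisson equation for $\mathbf P$ provides a function $\chi$ on the vertices such that $I_n-nH(p)+\chi(\text{vertex at time }n)$ is a martingale. Optional stopping gives (2). The rest of Subsection II-B is unchanged.

*The lower bound.* Let $\lambda$ be the log-odds of $p_u$. Identity (5) holds with $t_u(x)\le|x|$ in place of $|x|$, so (6) still follows.

For $n$ at least the number of vertices, $E[t_u(X^n)]=\Omega(n)$ uniformly on the interval. By concavity,
$$V\ge E\big[1-e^{-t_u(X^n)D}\big]\ge\frac{E[t_u(X^n)]}{n}\,\big(1-e^{-nD}\big)=\Omega(1).$$
Here the expectations are taken at the midpoint parameter, and $nD\ge\kappa_1\kappa_2^2$. The remainder of Section III is unchanged. ∎

## V. Conclusion

A coin of unknown bias can be converted into a stream of exactly fair bits, at the entropy rate, so that the stream and the bias determine every toss. The same holds for dice and irreducible finite Markov chains of positive entropy with a known starting state. Among algorithms with overhead $O(\sqrt k)$, the best reconstruction error, averaged over the parameter, has order $\sqrt{n/k}$.

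If only first-order optimal efficiency is required, uniformly on the interval, our bounds leave a gap between $n/k$ and $\sqrt{n/k}$. We also do not know whether the simpler algorithms of [4] and [5] are themselves lossless.

## References

[1] J. von Neumann, "Various techniques used in connection with random digits," *Nat. Bur. Standards Appl. Math. Ser.*, vol. 12, pp. 36–38, 1951.

[2] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, pp. 865–870, 1972.

[3] Y. Peres, "Iterating von Neumann's procedure for extracting random bits," *Ann. Statist.*, vol. 20, pp. 590–597, 1992.

[4] H. Zhou and J. Bruck, "Streaming algorithms for optimal generation of random bits," arXiv:1209.0730, 2012.

[5] R. Blume-Kohout, S. Croke, and D. Gottesman, "Streaming universal distortion-free entanglement concentration," arXiv:0910.5952, 2009.

[6] A. Garivier, "The exhaustive Peres transform: Extraction and universal coding," arXiv:2610.26396, 2026.

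[7] G. Seroussi and M. J. Weinberger, "Optimal algorithms for universal random number generation from finite memory sources," arXiv:1412.2192, 2014.

[8] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures Algorithms*, vol. 9, pp. 223–252, 1996.

[9] R. Arratia, *Coalescing Brownian Motions on the Line*, Ph.D. thesis, University of Wisconsin–Madison, 1979.

[10] É. Janvresse, S. Laurent, and T. de la Rue, "Standardness of monotonic Markov filtrations," *Markov Process. Related Fields*, vol. 22, 2016.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[12] I. Newman, "Private vs. common random bits in communication complexity," *Inform. Process. Lett.*, vol. 39, pp. 67–71, 1991.

[13] H. Zhou and J. Bruck, "A universal scheme for transforming binary algorithms to generate random bits from loaded dice," arXiv:1209.0726, 2012.

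[14] H. Zhou and J. Bruck, "Efficient generation of random bits from finite state Markov chains," *IEEE Trans. Inf. Theory*, vol. 58, pp. 2490–2506, 2012.
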